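# Adaptive Gradient Methods for Many Functions with Different Smoothness Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex problems with $m$ objectives and constraints on $\mathbb R^d$, each smooth with respect to its own unknown diagonal matrix. Accelerated methods for such problems rely on one matrix that dominates all of these, which can cost a factor of $\min\{m,d\}$. We show that the movement-based preconditioner of Ene, Nguyen and Vladu avoids this cost. In a single run, every function converges at essentially the rate that it would have alone, however many other functions there are and however rough they are.

We also determine the exact price of having different matrices. Suppose that each has trace at most $L$ and that the domain has $\ell_\infty$ diameter $R$. Provided $m$ and $d$ are not too small, the optimal error after $T$ queries for minimizing the maximum of the functions is
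$$\Theta\left(\frac{LR^2\min\{T,\ \ln m,\ \ln d\}}{T^2}\right).$$
The lower bound holds for randomized algorithms that know all of the matrices and may query outside the domain.

## 1 Introduction

Adaptive gradient methods, starting with AdaGrad (Duchi et al., 2011), choose a step size for each coordinate from what they observe during the run. Their guarantees are usually read as saying that they compete with the best diagonal preconditioner for the objective.

Many learning problems involve more than one function. We may want to minimize the worst loss over several groups, or to keep the loss of each group below a threshold. When the groups use different features, each loss calls for its own preconditioner. A preconditioner that is safe for all of them is then far too conservative.

Ene, Nguyen and Vladu (2021) introduced an unusual preconditioner update: it reads how far the iterate moved and never looks at the function. For a function that is smooth with respect to $\mathrm{diag}(\beta_1,\dots,\beta_d)$ with $\beta_i\ge1$, their AdaACSA algorithm has error $O(R^2\sum_i\beta_i\ln(2\beta_i)/T^2)$. The logarithm appears to be a pure loss, since the gradient-based update of Joulani et al. (2020) avoids it. However, an update that does not know which function it serves raises the following question:

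*Can one run adapt to many functions at once, each with a different smoothness matrix?*

In this paper, we show that it can. We also show that every algorithm that does so must pay a logarithm.

| method | error for $\min_x\max_jf_j(x)$ |
|---|---|
| acceleration in the best common diagonal norm (Nesterov, 2004) | $O(LR^2\min\{m,d\}/T^2)$ |
| conditional gradient (Doikov and Nesterov, 2022) | $O(LR^2/T)$ |
| MultiACSA, Theorem 3.1 | $O(LR^2\min\{T,\ln(ed)\}/T^2)$ |
| Weighted MultiACSA, Theorem 3.2 | $O(LR^2\ln(em)/T^2)$ |
| every algorithm, Theorem 3.4 | $\Omega(LR^2\min\{T,\ln m,\ln d\}/T^2)$ |

**Table 1.** Convergence rates when each $f_j$ is smooth with respect to its own diagonal matrix of trace at most $L$.

**Previous Work.** Nesterov (2004, Section 2.3) accelerates minimax and functionally constrained problems by linearizing every function and solving the resulting model. We use the same subproblem. This approach has been developed by Doikov and Nesterov (2022) and Zhang and Lan (2022); see also Lezane et al. (2026). Zoll and Grimmer (2025) allow the functions to have different Hölder exponents and constants. Carmon et al. (2021, 2023) count queries to individual functions, and Nemirovski et al. (2009) treat stochastic minimax problems.

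To our knowledge, the accelerated guarantees in this literature measure all of the functions in one norm. Choosing a better fixed regularizer does not remove the resulting loss. Suppose that $\psi$ is $1$-strongly convex with respect to every matrix $B_j=\mathrm{diag}(\beta_{j,1},\dots,\beta_{j,d})$. Setting the coordinates to $\pm1$ one at a time shows that the range of $\psi$ on $[-1,1]^d$ is at least $\frac12\sum_i\max_j\beta_{j,i}$. This can be $\frac12L\min\{m,d\}$. Conditional gradient methods need no regularizer (Doikov and Nesterov, 2022; Vladarean et al., 2023), but their norm-independent rate is $1/T$.

Movement-based step sizes have been extended to composite problems with a single objective by Wang and Yurtsever (2026). We are not aware of earlier work that uses them for several smoothness matrices at once.

**Our Contributions.** Our first algorithm, MultiACSA, applies the update of Ene et al. to Nesterov's subproblem. Each smooth objective receives the bound that AdaACSA guarantees for it alone. Each constraint converges at its own rate, up to a logarithm, with no constraint qualification. In particular, a non-smooth objective or constraint does not destroy acceleration for the smooth ones. The analysis is short. The update bounds the total squared movement of every coordinate separately, and hence it bounds the movement in all diagonal norms at once.

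Our second algorithm replaces $\ln d$ by $\ln m$, again without knowing the matrices. It combines step sizes based on gradient differences (Kavis et al., 2019; Joulani et al., 2020) with multiplicative weights (Arora et al., 2012). A weighted sum of diagonal quadratics, one for each constraint, also appears in Sherman's (2017) regularizer for bilinear games, where the quadratics are known. We also give a stochastic scheme in which each function has its own noise profile.

Finally, we prove a matching lower bound. It shows that no dimension-free method beats the rate $1/T$ for arbitrarily many functions. We borrow Nesterov's chain, the flat regions of Woodworth and Srebro (2016), and the use of a norm term to neutralize distant queries (Diakonikolas and Guzmán, 2019). The new ingredient is a domain built from an error-correcting code. It forces some function to accumulate the error of $\Theta(\ln m)$ consecutive chains.

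## Roadmap

| | |
|---|---|
| **Section 2** | We define the problem and the oracle. |
| **Section 3** | We give the schemes and state all of the guarantees. |
| **Section 4** | We analyze MultiACSA for smooth and non-smooth functions. |
| **Section 5** | We analyze Weighted MultiACSA. |
| **Section 6** | We analyze the stochastic scheme. |
| **Section 7** | We prove the lower bound. |

## 2 Preliminaries

**Optimization with Many Functions.** Let $\mathcal K\subseteq\mathbb R^d$ be a known compact convex set with $\ell_\infty$ diameter at most $R$. Let $f_1,\dots,f_m\colon\mathbb R^d\to\mathbb R$ be convex. The indices are partitioned into a nonempty set $J_{\rm obj}$ and a set $J_{\rm con}$. The problem is
$$\min_{x\in\mathcal K}\ \Phi(x):=\max_{j\in J_{\rm obj}}f_j(x)\qquad\text{subject to}\quad f_j(x)\le0\ \text{ for all }j\in J_{\rm con}.$$
We assume that it is feasible, and we fix an optimal point $x^*$ with value $\Phi^*$. We set $\mathrm{err}_j(x)=f_j(x)-\Phi^*$ for an objective and $\mathrm{err}_j(x)=f_j(x)$ for a constraint. The *minimax problem* is the case $J_{\rm con}=\emptyset$.

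**Oracle.** A query at $x$ returns $f_j(x)$ and a subgradient $\nabla f_j(x)$ for every $j$. We count queries. Between queries, our algorithms solve an explicit convex program over $\mathcal K$.

**Smoothness.** For a non-negative diagonal matrix $B$, let $\|v\|_B^2=v^\top Bv$. For $p\in[1,2]$, we call $f$ *$(p,B)$-smooth* if
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_B^p\qquad\text{for all }x,y\in\mathcal K.$$
We say *$B$-smooth* when $p=2$, and *globally $B$-smooth* when this inequality holds on all of $\mathbb R^d$. The case $p=1$ covers non-smooth functions: if the subgradients have $\ell_2$ norm at most $\gamma$, then $f$ is $(1,16\gamma^2I)$-smooth.

**Notation.** We write $D_i$ for the $i$th diagonal entry of $D$, and $\beta_{j,i}$ for that of $B_j$. We let $A_t=t(t+1)/2$, so that $T^2/2\le A_T\le T^2$.

## 3 Adaptive Schemes for Many Objectives and Constraints

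### 3.1 Movement-Based Scheme

> Let $y_0=z_0\in\mathcal K$ and $D_0=\delta I$ with $\delta>0$. For $t=1,\dots,T$, set
> $$\begin{aligned}
> x_t&=(A_{t-1}y_{t-1}+tz_{t-1})/A_t,\\
> \ell_{j,t}(u)&=f_j(x_t)+\langle\nabla f_j(x_t),u-x_t\rangle,\qquad \varphi_t(u)=t\max_{j\in J_{\rm obj}}\ell_{j,t}(u),\\
> z_t&\in\arg\min\left\{\varphi_t(u)+\tfrac12\|u-z_{t-1}\|_{D_{t-1}}^2:\ u\in\mathcal K,\ \ \ell_{j,t}(u)\le0\ \ \forall j\in J_{\rm con}\right\},\\
> y_t&=(A_{t-1}y_{t-1}+tz_t)/A_t,\qquad\Delta_t=z_t-z_{t-1},\\
> D_{t,i}^2&=D_{t-1,i}^2\left(1+\Delta_{t,i}^2/R^2\right)\quad\text{for all }i\in[d].
> \end{aligned}$$
> Return $y_T$.

**Figure 1.** MultiACSA algorithm.

The three sequences in Figure 1 follow the AC-SA scheme of Lan (2012), and the last line is the update of Ene et al. The subproblem is always feasible, because $\ell_{j,t}(x^*)\le f_j(x^*)$.

**Convergence Guarantees for MultiACSA.** The algorithm uses only $R$ and $\delta$.

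**Theorem 3.1.** *Suppose that each $f_j$ is $(p_j,B_j)$-smooth. Let $G\ge\|\nabla f_j(x)\|_1$ for all $j\in J_{\rm obj}$ and $x\in\mathcal K$, and let*
$$\Lambda=\min\left\{T,\ 4\ln\left(2d+\frac{2GT^2}{\delta R}\right)\right\}.$$
*For every $j\in[m]$, the output of MultiACSA satisfies*
$$\mathrm{err}_j(y_T)\le2T\left(\frac{\Lambda R^2\,\mathrm{Tr}(B_j)}{T^3}\right)^{p_j/2}+\frac{2R^2\delta d}{T^2},\tag{1}$$
*and the last term can be omitted when $j\in J_{\rm con}$. If $j\in J_{\rm obj}$ and $p_j=2$, we also have*
$$\mathrm{err}_j(y_T)\le\frac{2R^2}{T^2}\left(\delta d+4\sum_{i=1}^d\beta_{j,i}\ln\left(1+\frac{8\beta_{j,i}}\delta\right)\right).\tag{2}$$

Neither bound involves $m$ or the smoothness of any other function. Up to the logarithm, (1) gives the rate $1/T^2$ to smooth functions and $1/\sqrt T$ to non-smooth ones. With $\delta=1$ and $\beta_{j,i}\ge1$, (2) is the guarantee of Ene et al. (Theorem 3.3) for $f_j$ alone. With $\delta=L/d$, (1) and (2) give the entry in Table 1. A smaller $\delta$ only increases the logarithms.

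### 3.2 Dimension-Free Scheme

When $d$ is much larger than $m$, it is better to keep one multiplicative weight per function than one per coordinate. The scheme in Figure 2 does this using two queries per iteration.

> Let $\kappa=16LR^2$ and $D_0=0$. For all $j$, let $w_{j,0}=1/m$ and $H_{j,0}=0$. Run Figure 1 with the update of $D_t$ replaced by
> $$\begin{aligned}
> g_{j,t}&=t\left(\nabla f_j(y_t)-\nabla f_j(x_t)\right),& e_{j,t}&=\langle g_{j,t},\Delta_t\rangle,\\
> H_{j,t,i}^2&=H_{j,t-1,i}^2+w_{j,t-1}^2\,g_{j,t,i}^2,& w_{j,t}&=w_{j,t-1}\left(1+e_{j,t}/\kappa\right),\\
> D_t&=\frac1R\sum_{j=1}^mH_{j,t},
> \end{aligned}$$
> where the matrices $H_{j,t}$ are diagonal and non-negative.

**Figure 2.** Weighted MultiACSA algorithm.

**Theorem 3.2.** *Consider the minimax problem in which each $f_j$ is globally $B_j$-smooth and $\mathrm{Tr}(B_j)\le L$. Weighted MultiACSA satisfies*
$$\Phi(y_T)-\Phi^*\le\frac{64LR^2\ln(em)}{T^2}.$$

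**Quadratic Functions.** Let $Q\succeq0$. Nesterov's (1998) $\pi/2$ theorem and semidefinite duality give a diagonal $B\succeq Q$ with $\mathrm{Tr}(B)\le\frac\pi2\max_{\|v\|_\infty\le1}v^\top Qv$. Thus, for convex quadratics, both theorems apply with $L$ proportional to the ordinary smoothness constant in the $\ell_\infty$ norm. No relation between the Hessians is needed.

### 3.3 Stochastic Scheme

We now consider the minimax problem with estimates $\widetilde f_j(x_t)$ and $\widetilde\nabla f_j(x_t)$ that are unbiased given the past. Each function has its own unknown non-negative diagonal matrix $\Sigma_j$ with $\mathrm{Tr}(\Sigma_j)\le\sigma^2$, where $\sigma>0$. We assume that, almost surely,
$$|\widetilde f_j(x_t)-f_j(x_t)|\le\sigma R,\qquad|\langle\widetilde\nabla f_j(x_t)-\nabla f_j(x_t),v\rangle|\le\|v\|_{\Sigma_j}\quad\text{for all }v.\tag{3}$$
Let $\widetilde\ell_{j,t}$ be the affine model built from the estimates, and let $\widetilde\ell_t(u)\in\mathbb R^m$ collect the values of these models.

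> Let $\lambda=L+\frac\sigma R\sqrt{T^3/\ln(ed)}$, $\ \delta=16\lambda/d$, and $\mu=2\sigma R\sqrt{T^3/\ln(em)}$.
> Let $\Psi(Q)=\mu\ln\sum_je^{Q_j/\mu}$ and $Q_0=0\in\mathbb R^m$. Run Figure 1 with
> $$\varphi_t(u)=\Psi\big(Q_{t-1}+t\,\widetilde\ell_t(u)\big),\qquad Q_t=Q_{t-1}+t\,\widetilde\ell_t(z_t).$$

**Figure 3.** MultiACSA algorithm with stochastic estimates.

**Theorem 3.3.** *Suppose that each $f_j$ is $B_j$-smooth with $\mathrm{Tr}(B_j)\le L$, and that (3) holds. The algorithm in Figure 3 satisfies*
$$\mathbb E\left[\Phi(y_T)-\Phi^*\right]\le\frac{16LR^2\ln(ed)}{T^2}+\frac{30\,\sigma R\sqrt{\ln(edm)}}{\sqrt T}.$$

Unlike the single-function scheme of Ene et al., this one assumes bounded noise and uses the scalars $L$, $\sigma$ and $T$. It does not use the matrices $B_j$ or $\Sigma_j$.

### 3.4 Lower Bound

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $T\ge2$, $m\ge C\ln^2T$, $d\ge CT^6$, and $L,R>0$. There exist a polytope $\mathcal K\subseteq\mathbb R^d$ of $\ell_\infty$ diameter at most $R$, non-negative diagonal matrices $B_1,\dots,B_m$ of trace at most $L$, and a distribution over minimax problems on $\mathcal K$ in which each $f_j$ is globally $B_j$-smooth, such that the following holds.*

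*Every randomized algorithm that makes $T$ queries at arbitrary points of $\mathbb R^d$ and returns $\widehat x\in\mathcal K$ satisfies, with probability at least $1/2$,*
$$\Phi(\widehat x)-\Phi^*\ge\frac{LR^2\min\{T,\ln m,\ln d\}}{CT^2}.$$

Theorems 3.1 and 3.2 match this bound up to a constant factor throughout its range. The hard instances have $\Phi^*=0$, so the bound also applies to finding a point that nearly satisfies $m$ feasible constraints. We do not claim tightness for smaller $m$ or $d$.

## 4 Analysis of MultiACSA

We start with two lemmas that hold for all three schemes. Define
$$W=\sum_{t=1}^T\left(\varphi_t(z_t)-\varphi_t(x^*)\right),\qquad E_j=\sum_{t=1}^TA_t\left(f_j(y_t)-\ell_{j,t}(y_t)\right),\qquad S_i=\sum_{t=1}^T\Delta_{t,i}^2.$$
The term $W$ is shared by all of the functions, $E_j$ is the linearization error of $f_j$, and $S_i$ is the movement of coordinate $i$.

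**Lemma 4.1.** *We have*
$$W\le\frac{R^2}2\mathrm{Tr}(D_T)-\frac12\sum_{t=1}^T\|\Delta_t\|_{D_{t-1}}^2.$$

*Proof.* The function $\varphi_t$ is convex, and $x^*$ is feasible for the subproblem. The optimality of $z_t$ therefore gives
$$\varphi_t(z_t)-\varphi_t(x^*)\le\tfrac12\|x^*-z_{t-1}\|_{D_{t-1}}^2-\tfrac12\|x^*-z_t\|_{D_{t-1}}^2-\tfrac12\|\Delta_t\|_{D_{t-1}}^2.$$
Since $D_t$ is non-decreasing, the first two terms sum over $t$ to at most
$$\tfrac12\|x^*-z_0\|_{D_0}^2+\tfrac12\sum_{t=1}^{T-1}\|x^*-z_t\|_{D_t-D_{t-1}}^2\le\tfrac12R^2\,\mathrm{Tr}(D_T).\qquad\square$$

**Lemma 4.2.** *For every $j$, we have*
$$A_Tf_j(y_T)\le\sum_{t=1}^Tt\,\ell_{j,t}(z_t)+E_j.$$
*If $f_j$ is $(p,B_j)$-smooth, then $E_j\le T^{3-3p/2}\left(\sum_i\beta_{j,i}S_i\right)^{p/2}$.*

*Proof.* The function $\ell_{j,t}$ is affine and lies below $f_j$. Hence
$$A_t\ell_{j,t}(y_t)\le A_{t-1}f_j(y_{t-1})+t\,\ell_{j,t}(z_t).$$
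Adding $A_t(f_j(y_t)-\ell_{j,t}(y_t))$ to both sides and telescoping gives the first claim.

For the second claim, note that $y_t-x_t=\frac2{t+1}\Delta_t$ and $\frac12A_t\big(\frac2{t+1}\big)^p\le t^{2-p}$. Smoothness and Hölder's inequality give
$$E_j\le T^{2-p}\sum_{t=1}^T\|\Delta_t\|_{B_j}^p\le T^{2-p}\,T^{1-p/2}\Big(\sum_{t=1}^T\|\Delta_t\|_{B_j}^2\Big)^{p/2}.$$
The last sum equals $\sum_i\beta_{j,i}S_i$. $\square$

In the deterministic schemes, a constraint has $\ell_{j,t}(z_t)\le0$. An objective has $t\,\ell_{j,t}(z_t)\le\varphi_t(z_t)$, and moreover $\varphi_t(x^*)\le t\Phi^*$. Lemma 4.2 therefore yields
$$A_T\,\mathrm{err}_j(y_T)\le\begin{cases}E_j&\text{if }j\in J_{\rm con},\\E_j+W&\text{if }j\in J_{\rm obj}.\end{cases}\tag{4}$$

The next lemma rests on the two scalar inequalities used by Ene et al. (Lemma 4.3). What matters here is that its conclusions do not mention any $B_j$.

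**Lemma 4.3.** *With the update of $D_t$ in Figure 1, we have*
$$W\le R^2\delta d-\frac{R^2}2\mathrm{Tr}(D_T)\qquad\text{and}\qquad S_i\le4R^2\ln\frac{D_{T,i}}\delta\quad\text{for all }i\in[d].$$

*Proof.* From $\sqrt{1+a}\le1+a/2$, we obtain
$$\tfrac12\|\Delta_t\|_{D_{t-1}}^2\ge R^2\left(\mathrm{Tr}(D_t)-\mathrm{Tr}(D_{t-1})\right).$$
Substituting this into Lemma 4.1 proves the first inequality. For the second, we use $\Delta_{t,i}^2\le R^2$ and $\ln(1+a)\ge a/2$ on $[0,1]$:
$$2\ln\frac{D_{T,i}}\delta=\sum_{t=1}^T\ln\Big(1+\frac{\Delta_{t,i}^2}{R^2}\Big)\ge\frac{S_i}{2R^2}.\qquad\square$$

*Proof of Theorem 3.1.* The function $\varphi_t$ is $tG$-Lipschitz in the $\ell_\infty$ norm, so $W\ge-GRT^2$. Lemma 4.3 then gives
$$\mathrm{Tr}(D_T)\le2\delta d+2GT^2/R.$$
Together with the second part of that lemma and the trivial bound $S_i\le TR^2$, this shows that $S_i\le\Lambda R^2$ for every $i$. We obtain (1) from (4), Lemma 4.2, and $W\le R^2\delta d$.

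For a smooth objective, we keep the negative term in the bound on $W$:
$$A_T\,\mathrm{err}_j(y_T)\le R^2\delta d+R^2\sum_{i=1}^d\underbrace{\left(4\beta_{j,i}\ln\frac{D_{T,i}}\delta-\frac{D_{T,i}}2\right)}_{(\star)}.$$
For $\beta\ge0$ and $D>0$, we have $\ln\frac D\delta\le\ln\big(1+\frac{8\beta}\delta\big)+\frac D{\delta+8\beta}$. Hence $(\star)\le4\beta_{j,i}\ln(1+8\beta_{j,i}/\delta)$, which proves (2). $\square$

## 5 Analysis of Weighted MultiACSA

We show that the total weight $\omega=\sum_jw_{j,T}$ plays the role that $\mathrm{Tr}(D_T)$ played above. Since $y_t-x_t=t\Delta_t/A_t$, we have
$$e_{j,t}=A_t\langle\nabla f_j(y_t)-\nabla f_j(x_t),y_t-x_t\rangle.$$
Convexity, smoothness, and $t^2\le2A_t$ give
$$0\le A_t\left(f_j(y_t)-\ell_{j,t}(y_t)\right)\le e_{j,t}\le2\|\Delta_t\|_{B_j}^2\le\kappa.$$
Using $\ln(1+a)\ge a/2$ in the update of the weights, we obtain
$$E_j\le\sum_{t=1}^Te_{j,t}\le2\kappa\ln(mw_{j,T})\le2\kappa\ln(m\omega).\tag{5}$$

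**Lemma 5.1.** *We have $R^2\,\mathrm{Tr}(D_T)\le\kappa\omega/4$.*

*Proof.* Fix $j$, and let $B=B_j+\epsilon I$ with $\epsilon>0$. The gradient of a globally $B$-smooth convex function is cocoercive (Nesterov, 2004, Theorem 2.1.5), that is,
$$\|\nabla f_j(y)-\nabla f_j(x)\|_{B^{-1}}^2\le\langle\nabla f_j(y)-\nabla f_j(x),y-x\rangle.$$
Thus $\|g_{j,t}\|_{B^{-1}}^2\le2e_{j,t}$. The update of the weights gives $2w_{j,t-1}^2e_{j,t}\le\kappa(w_{j,t}^2-w_{j,t-1}^2)$. By Cauchy–Schwarz over the coordinates,
$$\mathrm{Tr}(H_{j,T})^2\le\mathrm{Tr}(B)\sum_{t=1}^Tw_{j,t-1}^2\|g_{j,t}\|_{B^{-1}}^2\le\mathrm{Tr}(B)\,\kappa\,w_{j,T}^2.$$
Letting $\epsilon\to0$ gives $\mathrm{Tr}(H_{j,T})\le4LR\,w_{j,T}$. We multiply by $R$ and sum over $j$. $\square$

**Lemma 5.2.** *We have $W\le\kappa(1-\omega/2)$.*

*Proof.* With the convention $0/0=0$, the inequality $ab\le\frac12a^2+\frac12b^2$ gives
$$\kappa(w_{j,t}-w_{j,t-1})=\sum_{i=1}^dw_{j,t-1}g_{j,t,i}\Delta_{t,i}\le\sum_{i=1}^d\left(\frac R2\cdot\frac{w_{j,t-1}^2g_{j,t,i}^2}{H_{j,t,i}}+\frac{H_{j,t,i}\Delta_{t,i}^2}{2R}\right).$$
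The first term in parentheses is at most $R(H_{j,t,i}-H_{j,t-1,i})$. Summing over $j$ and $t$, we obtain
$$\kappa(\omega-1)\le R^2\,\mathrm{Tr}(D_T)+\frac12\sum_{t=1}^T\|\Delta_t\|_{D_t}^2\le\frac32R^2\,\mathrm{Tr}(D_T)+\frac12\sum_{t=1}^T\|\Delta_t\|_{D_{t-1}}^2.$$
The second step uses $\|\Delta_t\|_{D_t-D_{t-1}}^2\le R^2\,\mathrm{Tr}(D_t-D_{t-1})$. Lemma 4.1 now gives $W\le2R^2\,\mathrm{Tr}(D_T)-\kappa(\omega-1)$, and Lemma 5.1 completes the proof. $\square$

*Proof of Theorem 3.2.* We combine (4), (5), and Lemma 5.2. Since $2\ln\omega-\omega/2\le1$ for all $\omega>0$,
$$A_T\left(\Phi(y_T)-\Phi^*\right)\le\kappa\left(1-\frac\omega2+2\ln\omega+2\ln m\right)\le2\kappa\ln(em).$$
Dividing by $A_T\ge T^2/2$ gives the theorem. $\square$

## 6 Analysis of MultiACSA in the Stochastic Setting

We now prove Theorem 3.3. Let $\eta_{j,t}=\widetilde\ell_{j,t}-\ell_{j,t}$ and $\nu=2\sigma R$. Suppose that $u\in\mathcal K$ is determined before the $t$th estimate is drawn. Then $\eta_{j,t}(u)$ has conditional mean zero, and (3) gives $|\eta_{j,t}(u)|\le\nu$.

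Let $\pi_{j,t}$ be the probability distribution on $j\in[m]$ proportional to $e^{Q_{t-1,j}/\mu}$. Since $\ell_{j,t}(x^*)\le\Phi^*$, we have
$$\varphi_t(x^*)\le\Psi(Q_{t-1})+t\Phi^*+Z_t,\qquad\text{where }Z_t=\mu\ln\sum_{j=1}^m\pi_{j,t}\,e^{t\eta_{j,t}(x^*)/\mu}.$$
We also have $\varphi_t(z_t)=\Psi(Q_t)$. Telescoping gives
$$\max_jQ_{T,j}\le\Psi(Q_T)\le\mu\ln m+A_T\Phi^*+W+\sum_{t=1}^TZ_t.$$

Let $S=\max_iS_i$. By Lemma 4.2,
$$A_Tf_j(y_T)\le Q_{T,j}-\sum_{t=1}^Tt\,\eta_{j,t}(z_t)+LS.$$
The point $z_t$ depends on the noise, so we replace it by $z_{t-1}$. By (3) and Cauchy–Schwarz, this costs at most $\sum_tt\|\Delta_t\|_{\Sigma_j}\le\sigma\sqrt{T^3S}$. Therefore
$$A_T\left(\Phi(y_T)-\Phi^*\right)\le\underbrace{W+LS+\sigma\sqrt{T^3S}}_{(\star)}+\underbrace{\mu\ln m+\sum_{t=1}^TZ_t}_{(\star\star)}+\underbrace{\max_j\sum_{t=1}^T\left(-t\,\eta_{j,t}(z_{t-1})\right)}_{(\diamond)}.$$

We first bound $(\star)$. Lemma 4.3 gives $\mathrm{Tr}(D_T)\ge\delta e^{S/(4R^2)}$. Using $e^a\ge d(1+a-\ln d)$ and $\delta d=16\lambda$, the same lemma yields
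$$W\le8\lambda R^2\ln(ed)-2\lambda S.$$
Since $\lambda\ge L$ and $\sigma\sqrt{T^3S}\le\lambda S+\sigma^2T^3/(4\lambda)$, we obtain
$$(\star)\le8\lambda R^2\ln(ed)+\frac{\sigma^2T^3}{4\lambda}\le8LR^2\ln(ed)+9\sigma R\sqrt{T^3\ln(ed)}.$$

Next, the distribution $\pi_{\cdot,t}$ is determined before the $t$th estimate. Jensen's inequality and Hoeffding's lemma give $\mathbb E[Z_t]\le t^2\nu^2/(2\mu)$. Hence
$$\mathbb E[(\star\star)]\le3\sigma R\sqrt{T^3\ln(em)}.$$

Finally, each sum in $(\diamond)$ is a martingale whose increments are bounded by $t\nu$. It is therefore sub-Gaussian with variance proxy $T^3\nu^2$, and
$$\mathbb E[(\diamond)]\le\nu\sqrt{2T^3\ln m}\le3\sigma R\sqrt{T^3\ln m}.$$
Adding the three bounds and dividing by $A_T$ proves the theorem. $\square$

## 7 Proof of the Lower Bound

The optimum of our instance encodes a random word, and each query reveals one more symbol of it. The word is divided into $k$ phases. Each function owns a block of coordinates and carries a guess for one bit from each phase. It takes part in the instance until its first wrong guess. The functions that guess all $k$ bits correctly collect error from every phase, and the algorithm cannot tell in advance which functions these are.

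### 7.1 The Construction

Fix an integer $1\le k\le T$, and set
$$q=\Big\lceil\frac{T+1}k\Big\rceil,\qquad n=kq,\qquad\theta=\frac1{16n\sqrt q},\qquad M=\left\lceil16\ln(2^{22+k}T^4)\right\rceil,\qquad m_0=M2^k.$$
Note that $T<n\le2T$. *Phase* $i\in[k]$ is the set $I_i=\{(i-1)q+1,\dots,iq\}$.

**The Alphabet.** We take a set $\mathcal A\subseteq\{0,1\}^M$ of size $2^{18}m_0T^4$ whose elements differ pairwise in at least $M/4$ positions. Such a set exists by the Gilbert–Varshamov argument. Indeed, Hoeffding's inequality shows that a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points, so a greedy choice finds at least $e^{M/8}$ elements. Since $M\le16e^{M/16}$, we have
$$2^{18}m_0T^4\le2^{22+k}T^4e^{M/16}\le e^{M/8}.$$

A *word* is a sequence $c=(c_1,\dots,c_n)\in\mathcal A^n$. We prepend the same fixed symbol $c_0\in\mathcal A$ to every word, and we write $c_t(r)$ for the $r$th bit of $c_t$.

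**The Blocks.** Let $N$ be the power of two with $k|\mathcal A|\le N<2k|\mathcal A|$. A *block* is a copy of $\mathbb R^{qN}$ with the normalized inner product $(u,u')=\frac1{qN}\sum_iu_iu'_i$ and the corresponding norm $|u|$.

We split the coordinates of a block into $q$ parts of size $N$. For $t\in[n]$ and $a\in\mathcal A$, let $v_{t,a}$ be supported on part number $t\bmod q$, where it equals $\sqrt q$ times a row of the $N\times N$ Hadamard matrix. The $k|\mathcal A|$ pairs $(t,a)$ that share a part receive distinct rows. Thus all of the vectors $v_{t,a}$ are orthonormal.

There is one block $x^{(j)}$ for each of the $m_0$ indices $j=(r,b)\in[M]\times\{0,1\}^k$. The total dimension is
$$d_0=m_0qN\le2m_0n|\mathcal A|\le2^{20}m_0^2T^5.$$

**The Domain.** For $j=(r,b)$ and a word $c$, let $\tau_j(c)$ be the first $i\in[k]$ with $c_{iq}(r)\ne b_i$. If there is no such $i$, let $\tau_j(c)=k+1$. We define a point $P(c)$ by
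$$P(c)^{(j)}=\frac1{\sqrt q}\sum_{t\in I_{\tau_j(c)}}v_{t,c_{t-1}},$$
where $I_{k+1}=\emptyset$. The summands have disjoint supports, so $P(c)\in[-1,1]^{d_0}$. Let $\mathcal K$ be the convex hull of the points $P(c)$ over all words $c$. Its $\ell_\infty$ diameter is at most $2$, and every $x\in\mathcal K$ has $|x^{(j)}|\le1$ for all $j$.

**The Functions.** Draw a word $s$ uniformly at random. For a vector $u$ in a block and $t\in[n]$, let
$$\xi_t(u)=(v_{t,s_{t-1}},u),\qquad\zeta_t=\begin{cases}\xi_t-\xi_{t+1}&\text{if }q\nmid t,\\\xi_t&\text{if }q\mid t.\end{cases}$$
Define
$$h_j(u)=\sum_{t\in[n]:\ t<q\tau_j(s)}\left(\zeta_t(u)-\theta\right)_+^2.$$
The condition $t<q\tau_j(s)$ says that $s_{iq}(r)=b_i$ whenever $iq\le t$. Hence *both the presence and the form of the $t$th term depend only on $s_1,\dots,s_t$.*

To make distant queries uninformative, let $\rho(u)=5|u|^2-5$ and define
$$f_j(x)=\max_{0\le\alpha\le1}\left\{(1-\alpha)\,h_j(x^{(j)})+\alpha\,\rho(x^{(j)})-\frac{\alpha^2}2\right\}.\tag{6}$$
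Let $B_j$ have the entries $2000/(qN)$ on block $j$ and zero elsewhere, so that $\mathrm{Tr}(B_j)=2000$. Neither $\mathcal K$ nor the matrices $B_j$ depend on $s$.

### 7.2 Properties of the Instance

**Lemma 7.1.** *Each $f_j$ is convex and globally $B_j$-smooth. Writing $u=x^{(j)}$, we have $f_j(x)=h_j(u)$ if $|u|\le1$, and $f_j(x)=\rho(u)-\frac12$ if $|u|^2\ge6$. These statements remain true if any terms are deleted from $h_j$. Moreover, $\Phi^*=0$.*

*Proof.* Convexity is immediate from (6). In the rest of the proof, gradients are taken with respect to $(\cdot,\cdot)$.

By orthonormality, $\sum_t\zeta_t(u)^2\le4|u|^2$. Hence $0\le h_j(u)\le4|u|^2$, the gradient of $h_j$ is $8$-Lipschitz, and $|\nabla h_j(u)|\le8|u|$. The unique maximizer $\alpha(u)$ in (6) is $\rho(u)-h_j(u)$ clipped to $[0,1]$. It equals $0$ when $|u|\le1$ and $1$ when $|u|^2\ge6$. This proves the two formulas.

The gradient of (6) in $u$ is $(1-\alpha(u))\nabla h_j(u)+\alpha(u)\nabla\rho(u)$. On the ball $|u|^2\le6$, we have $|\nabla\rho-\nabla h_j|\le18\sqrt6$, so $\alpha$ is $18\sqrt6$-Lipschitz there. The gradient is therefore Lipschitz on this ball with constant
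$$10+(18\sqrt6)^2<2000.$$
Outside the ball it equals $10u$. Splitting a segment where it crosses the sphere shows that the gradient is $2000$-Lipschitz everywhere. This gives global $B_j$-smoothness. None of these estimates is affected by deleting terms.

Finally, we have $f_j(x)\ge h_j(x^{(j)})\ge0$ everywhere. At $u=P(s)^{(j)}$, the value $\xi_t(u)$ is $q^{-1/2}$ for $t\in I_{\tau_j(s)}$ and zero otherwise. Thus $\zeta_t(u)=0$ for every $t<q\tau_j(s)$, and $f_j(P(s))=0$ for all $j$. $\square$

The next lemma shows that a point which misses the last symbol of $s$ has a large error.

**Lemma 7.2.** *Let $x=\mathbb E_c[P(c)]$ for a distribution over words with $\Pr_c[c_n=s_n]\le1/2$. Then $\Phi(x)\ge k/(1024T^2)$.*

*Proof.* For $r\in[M]$, let $j(r)=(r,b)$ with $b_i=s_{iq}(r)$ for all $i$. Then $\tau_{j(r)}(s)=k+1$, so $h_{j(r)}$ contains all $n$ terms. Telescoping within each phase gives
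$$\Xi:=\sum_{t=1}^n\zeta_t=\sum_{i=1}^k\xi_{(i-1)q+1}.$$
By orthonormality, $\Xi(P(c)^{(j)})\ge0$ for every word $c$ and every $j$.

Consider a word with $c_n\ne s_n$, and let $i$ be the first index with $c_{iq}\ne s_{iq}$. For at least $M/4$ values of $r$, we have $c_{iq}(r)\ne s_{iq}(r)$, and therefore $\tau_{j(r)}(c)=i$. We also have $c_{(i-1)q}=s_{(i-1)q}$. For these values of $r$, it follows that $\Xi(P(c)^{(j(r))})\ge q^{-1/2}$.

Averaging over $c$ and $r$, we find an $r$ for which $u=x^{(j(r))}$ satisfies $\Xi(u)\ge1/(8\sqrt q)=2n\theta$. Since $|u|\le1$, Lemma 7.1 and Cauchy–Schwarz give
$$\Phi(x)\ge h_{j(r)}(u)\ge\frac{\left(\Xi(u)-n\theta\right)^2}n\ge\frac1{256nq}=\frac k{256n^2}\ge\frac k{1024T^2}.\qquad\square$$

### 7.3 Analysis of an Arbitrary Algorithm

**Lemma 7.3.** *The output $\widehat x\in\mathcal K$ of any algorithm that makes $T$ queries satisfies $\Phi(\widehat x)\ge k/(1024T^2)$ with probability at least $1/2$.*

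*Proof.* We condition on the internal randomness of the algorithm. We first consider a *simulated* run, in which the $l$th query is answered using (6) with the terms $t>l$ deleted from every $h_j$. These truncated functions depend only on $s_1,\dots,s_l$. By induction, the $l$th simulated query is a function of $s_1,\dots,s_{l-1}$, and the simulated output is a function of $s_1,\dots,s_T$.

We say that a query *probes* the pair $(t,a)$ if one of its blocks $u$ has $|u|^2\le6$ and $|(v_{t,a},u)|\ge\theta/2$. By Bessel's inequality and $q\le n\le2T$, the number of pairs probed by one query is at most
$$\frac{24m_0}{\theta^2}=6144\,m_0n^2q\le2^{16}m_0T^3.$$
Call the $l$th query *lucky* if it probes $(t,s_{t-1})$ for some $t>l$. For each such $t$, the symbol $s_{t-1}$ is uniform and independent of this query. Thus the probability that some simulated query is lucky is at most
$$T\cdot\frac{2^{16}m_0T^3}{|\mathcal A|}=\frac14.$$

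Suppose that the $l$th query is not lucky, and consider one of its blocks $u$.

- If $|u|^2\le6$, then $\zeta_t(u)<\theta$ for all $t>l$. The deleted terms therefore vanish in a neighborhood of $u$.
- If $|u|^2>6$, then both the true and the truncated function equal $\rho-\frac12$ in a neighborhood of $u$.

In both cases the simulated answer is the true answer. Hence, if no query is lucky, the true run coincides with the simulated run.

We write the simulated output as $\mathbb E_c[P(c)]$, choosing the distribution of $c$ as a function of $s_1,\dots,s_T$ only. Since $n>T$, the symbol $s_n$ is independent of this distribution. By Markov's inequality, the event $\Pr_c[c_n=s_n]>1/2$ has probability at most $2/|\mathcal A|\le1/4$. With probability at least $1/2$, this event fails and no query is lucky. Lemma 7.2 then applies to the true output. $\square$

*Proof of Theorem 3.4.* We choose
$$k=\left\lfloor\min\left\{T,\ \tfrac1{30}\ln m,\ \tfrac1{30}\ln d\right\}\right\rfloor.$$
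For large $C$ we have $k\ge1$, and so $k\ge\frac1{60}\min\{T,\ln m,\ln d\}$. We also have $4^k\le\sqrt m$ and $16^k\le d^{0.1}$. Since $M=O(k+\ln T)$, the assumptions on $m$ and $d$ give
$$m_0=O(4^k\ln T)=O\big(m/\sqrt C\big),\qquad d_0=O(16^kT^5\ln^2T)=O(d^{0.1}T^{5.4})=O\big(d/C^{0.9}\big).$$
Thus $m_0\le m$ and $d_0\le d$ once $C$ is large enough.

We pad the instance with zero functions, and with coordinates that are fixed to zero in $\mathcal K$ and ignored by every function. Finally, we replace $\mathcal K$ by $\frac R2\mathcal K$ and $f_j(x)$ by $\frac{LR^2}{8000}f_j(2x/R)$. The diameter is then at most $R$, the traces are at most $L$, and the errors are multiplied by $LR^2/8000$. Lemmas 7.1 and 7.3 give the theorem. $\square$

## References

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

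Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. In *COLT*, 2019.

N. Doikov and Y. Nesterov. High-order optimization methods for fully composite problems. *SIAM Journal on Optimization*, 32, 2022.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

A. Ene, H. L. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. In *AAAI*, 2021. Numbering refers to arXiv:2007.08840, version 3.

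P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated stochastic optimization: iterative averaging meets optimism. In *ICML*, 2020.

A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. In *NeurIPS*, 2019.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

C. Lezane, S. Langer, and W. M. Koolen. Acceleration for affine-coupling problems. arXiv:2609.36997, 2026.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

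J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

M.-L. Vladarean, N. Doikov, M. Jaggi, and N. Flammarion. Linearization algorithms for fully composite optimization. In *COLT*, 2023.

Z. Wang and A. Yurtsever. Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization. arXiv preprint, 2022.

A. Zoll and B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566, 2025.
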